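# A One-Integral Analysis of Greedy with Imprecise Oracles for Submodular Knapsack Problems

Claude

*Autonomous unpublished manuscript*

We revisit Wolsey's greedy algorithm for monotone submodular maximization under a knapsack constraint, in the setting where each greedy choice is accurate only up to a factor $\alpha\ge 1$. Münch and Raach (2025) proved that it has an approximation factor of at least $1-e^{-\gamma/\alpha}$, where $e^{\gamma/\alpha}=1+\frac{1-\gamma}{\alpha}$. Their proof, like the earlier ones for $\alpha=1$, derives two guarantees in terms of the used capacity and then solves a min-max problem. We replace these steps by a single comparison of a sum with an integral: if the guarantee failed, the rejected item would have fit into the knapsack.

The same comparison proves their guarantee for the variant in which only the first choice is imprecise. It also gives that guarantee in closed form, which they left open, and shows how to construct instances on which both guarantees are tight.

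Keywords: *Submodular maximization, knapsack, greedy algorithm, approximate incremental oracle, pricing argument*

## 1. Introduction.

Many selection problems combine diminishing returns with a budget. The standard heuristic for them repeatedly picks an item with the best gain per unit of weight. This note gives a short analysis of that heuristic when the best item can be found only approximately.

**Definition 1.** *An instance $(I,f,w,B)$ of submodular maximization under a knapsack constraint (SMKC) consists of a finite set $I$ of **items**, **weights** $w_i>0$, a **capacity** $B\ge0$, and a function $f\colon 2^I\to\mathbb R_{\ge0}$. We require $f(\emptyset)=0$, monotonicity ($f(X)\le f(Y)$ for $X\subseteq Y$), and submodularity ($f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$). With $w(X):=\sum_{i\in X}w_i$, we set*

$$\mathrm{Opt}:=\max\{f(X)\colon X\subseteq I,\ w(X)\le B\}.$$

We abbreviate $f(i):=f(\{i\})$ and $f(i|X):=f(X\cup\{i\})-f(X)$, and call $f(i|X)/w_i$ the *relative marginal gain* of $i$.

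**Definition 2.** *For $\alpha\ge1$, an **$\alpha$-approximate incremental oracle** answers a query $R\subsetneq I$ with an item $i^*\in I\setminus R$ such that*

$$\frac{f(i|R)}{w_i}\le\alpha\,\frac{f(i^*|R)}{w_{i^*}}\qquad\text{for all } i\in I\setminus R.$$

*For $\alpha=1$ the oracle is called **exact**.*

**Definition 3.** *We write $\Phi$ for the value of the solution that an algorithm returns. The **approximation factor** of the algorithm is the infimum of $\Phi/\mathrm{Opt}$ over all instances with $\mathrm{Opt}>0$ and all admissible oracle answers.*

### 1.1. Results.

Our main contribution is a simpler proof of the main theorem of Münch and Raach (2025, Theorem 4), for every $\alpha\ge1$ and arbitrary positive weights. It is given in Section 2 and relies on no outside result. The usual greedy inequality bounds the weight of a chosen item in terms of the value it adds. We sum this bound over all chosen items, including the rejected one, and compare the sum with an integral whose value is the capacity.

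In Section 3 we apply the argument when only the first oracle call is approximate. Here Münch and Raach (2025, Theorem 6) give the guarantee as the value of a minimization problem and ask for a closed formula. We obtain the formula

$$\sigma=\begin{cases}1-\dfrac{1}{W(\alpha e^{3-\alpha})}, & 1\le\alpha\le\frac32,\\[3mm] \dfrac{2}{\alpha+2+\sqrt{\alpha^2+4}}, & \alpha\ge\frac32,\end{cases}\tag{1}$$

where $W$ is the Lambert function, the inverse of $y\mapsto ye^y$ on $[0,\infty)$. We then show that neither guarantee can be improved.

### 1.2. Related work.

Nemhauser et al. (1978) analyzed the greedy algorithm for unit weights, and Goundan and Schulz (2007) extended their analysis to approximate oracles. For general weights and an exact oracle, Wolsey (1982a) proved the factor $0.357\ldots$. Lemma 1 below is the standard inequality behind these results.

Wolsey's argument was adapted to bounded curvature by Klimm and Knaack (2022) and to approximate oracles by Münch and Raach (2025). The shortest version we know is that of Baliga et al. (2026, Proposition 7), for $\alpha=1$. After the greedy inequality, these proofs all introduce the fraction $x$ of the capacity that has been used, and then take three steps:

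1. They unroll a recursion to bound the value of the packed set exponentially in $x$.
2. They derive a second guarantee in terms of $x$ from the rejected item.
3. They minimize the larger of the two guarantees over $x$.

Our proof uses the same facts about $f$. It needs no parameter $x$, and one chain of inequalities takes the place of all three steps.

The idea of charging weight to units of value is borrowed from the analysis of greedy set cover; see Chvátal (1979) and, for submodular covering, Wolsey (1982b). Bicriteria guarantees likewise bound the weight needed to reach a target value (see, e.g., Feldman and Kuhnle 2025). On the packed items alone, this charging is the logarithmic form of the familiar exponential bound. Our addition is to cap the price at the target value and to continue charging up to twice that value. This accounts for the rejected item and yields the constant without any optimization.

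For $\alpha=1$, Baliga et al. (2026) give explicit instances on which $0.357\ldots$ is tight, and they attribute the tightness statement to Wolsey. Our instances use their device of small items that wear down the gain of an optimal item, which also appears in Kulik et al. (2021). The better constants known for skipping items that do not fit and comparing with the best singleton (Feldman et al. 2020; Baliga et al. 2026), or for partial enumeration (Sviridenko 2004), concern different algorithms.

## 2. Greedy with an approximate oracle in every iteration.

We begin with the algorithm of the main theorem.

**Algorithm 1.** *Input:* an SMKC-instance and $\alpha\ge1$.

1. Delete all items of weight greater than $B$, and set $R\leftarrow\emptyset$.
2. If $R=I$, return $R$. Otherwise obtain $i^*$ by querying an $\alpha$-approximate incremental oracle with $R$.
3. If $w(R)+w_{i^*}\le B$, *pack* $i^*$ by adding it to $R$, and go to Step 2.
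4. Otherwise *reject* $i^*$, and return the more valuable of $R$ and $\{i^*\}$.

Scaling $f$, or scaling $w$ and $B$ together, changes neither the admissible runs nor $\Phi/\mathrm{Opt}$. From now on we therefore assume $\mathrm{Opt}=B=1$.

**Definition 4.** *Let $R_1,R_2,\dots$ be the successive answers of the oracle, including the rejected item if there is one. We set $v_j:=f(\{R_1,\dots,R_j\})$, so that $0=v_0\le v_1\le\cdots$.*

We state the greedy inequality as a bound on weight.

**Lemma 1.** *If $R_j$ is chosen by an $\alpha$-approximate incremental oracle and $v_{j-1}<1$, then*

$$w_{R_j}\le\frac{\alpha\,(v_j-v_{j-1})}{1-v_{j-1}}.$$

*Proof.* Let $S=\{R_1,\dots,R_{j-1}\}$, and let $T$ be an optimal solution. Step 1 deletes no item of $T$. Using monotonicity, then submodularity, and then Definition 2 with $w(T)\le1$, we get

$$1-v_{j-1}\le f(S\cup T)-f(S)\le\sum_{i\in T\setminus S}f(i|S)\le\alpha\,\frac{v_j-v_{j-1}}{w_{R_j}}.\qquad\square$$

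The main theorem follows by summation.

**Theorem 1.** (Münch and Raach 2025, Theorem 4) *Let $\gamma\in[0,1]$ be the solution of $e^{\gamma/\alpha}=1+\frac{1-\gamma}{\alpha}$. Then the approximation factor of Algorithm 1 is at least $\rho:=1-e^{-\gamma/\alpha}$.*

*Proof.* Suppose that $\Phi<\rho$. Since $\rho<1$, the algorithm cannot have packed every item. So it packs $R_1,\dots,R_m$ and rejects $R_{m+1}$, and

$$v_m\le\rho,\qquad v_{m+1}\le v_m+f(R_{m+1})\le2\rho.$$

Hence the intervals $[v_{j-1},v_j)$, $1\le j\le m+1$, are disjoint subsets of $[0,2\rho]$, and every $t$ in the $j$-th interval satisfies $v_{j-1}\le\min\{t,\rho\}$. As $R_{m+1}$ does not fit, Lemma 1 gives

$$1<\sum_{j=1}^{m+1}w_{R_j}\le\sum_{j=1}^{m+1}\frac{\alpha\,(v_j-v_{j-1})}{1-v_{j-1}}\le\int_0^{2\rho}\frac{\alpha\,dt}{1-\min\{t,\rho\}}=\alpha\ln\frac1{1-\rho}+\frac{\alpha\rho}{1-\rho}.$$

The right-hand side equals $\gamma+\alpha(e^{\gamma/\alpha}-1)=1$, a contradiction. $\square$

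In words, a run that misses the guarantee buys at most $2\rho$ units of value. The unit at level $t$ costs at most $\alpha/(1-\min\{t,\rho\})$ in weight, and at these prices the whole purchase fits into the knapsack. For $\alpha=1$ this proves Wolsey's bound.

## 3. Greedy with an approximate oracle in the first iteration only.

The second variant differs only in the oracle it calls.

**Algorithm 2.** Run Algorithm 1, but use an exact oracle in Step 2 whenever $R\neq\emptyset$.

The first item now has price at most $\alpha$, and later items have price at most $1/(1-t)$ at level $t$. We charge the larger of the two, and define

$$H(r):=\int_0^r\max\Big\{\alpha,\frac1{1-t}\Big\}\,dt+\frac r{1-r},\qquad 0\le r<1.$$

This function increases continuously and strictly from $0$ to $\infty$.

**Theorem 2.** *The approximation factor of Algorithm 2 is at least the solution $\sigma$ of $H(\sigma)=1$. This solution is given by (1).*

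*Proof.* Suppose that $\Phi<\sigma$. As before, some item $R_{m+1}$ is rejected, $v_m\le\sigma$, and $v_{m+1}-v_m\le f(R_{m+1})\le\sigma$. The first item fits by Step 1, so $m\ge1$. We apply Lemma 1 with parameter $\alpha$ for $j=1$ and with parameter $1$ for $j\ge2$. This gives the contradiction

$$1<\sum_{j=1}^{m+1}w_{R_j}\le\alpha v_1+\int_{v_1}^{v_m}\frac{dt}{1-t}+\frac{\sigma}{1-\sigma}\le H(\sigma)=1.$$

It remains to solve $H(\sigma)=1$. The two prices cross at $c:=1-\frac1\alpha$, and $H(c)=2(\alpha-1)$.

If $\alpha\ge\frac32$, then $\sigma\le c$, and the equation reads $\alpha\sigma+\frac{\sigma}{1-\sigma}=1$. Equivalently, $\alpha\sigma^2-(\alpha+2)\sigma+1=0$, whose root in $(0,1)$ is the second expression in (1).

If $\alpha\le\frac32$, then $\sigma\ge c$. With $y:=\frac1{1-\sigma}$, the equation reads $(\alpha-1)+\ln\frac y\alpha+(y-1)=1$. Hence $ye^y=\alpha e^{3-\alpha}$, which gives the first expression. $\square$

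Next we check that $\sigma$ is precisely the guarantee of Münch and Raach (2025, Theorem 6). We write their minimum as an infimum in order to include $\alpha=1$.

**Theorem 3.** *For every $\alpha\ge1$,*

$$\sigma=\inf\Big\{\frac{1-x}{2-x}\colon\ 2-x=\frac{\alpha}{\alpha-\lambda x}\,e^{(1-\lambda)x},\ x\in[0,1],\ \lambda\in(0,1]\Big\}.$$

*For $\alpha>1$ the infimum is attained.*

*Proof.* Given a feasible pair $(x,\lambda)$, put $r=\frac{1-x}{2-x}$ and $u=\frac{\lambda x}{\alpha}$. The constraint forces $x>0$ and becomes $\ln\frac{1-u}{1-r}=x-\alpha u\ge0$. Since $x=1-\frac r{1-r}$, we obtain

$$0<u\le r<1,\qquad G(u,r):=\alpha u+\int_u^r\frac{dt}{1-t}+\frac r{1-r}=1.\tag{2}$$

Conversely, if $(u,r)$ satisfies (2), then $x=1-\frac r{1-r}\in[\alpha u,1]$ and $\lambda=\alpha u/x$ form a feasible pair with objective value $r$.

We have $G(u,r)\le H(r)$, with equality exactly when $u=\min\{r,c\}$. Thus (2) implies $r\ge\sigma$. For $\alpha>1$, the pair $(u,r)=(\min\{\sigma,c\},\sigma)$ satisfies (2).

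For $\alpha=1$, we have $G(\sigma,\sigma)<H(\sigma)=1$. Every $r>\sigma$ sufficiently close to $\sigma$ therefore satisfies $G(r,r)<1<H(r)=G(0,r)$. By continuity, (2) holds for some $u\in(0,r)$. $\square$

For $\alpha>1$, the minimizer has $\lambda=1$ exactly when $u=r$, that is, when $\alpha\ge\frac32$. This agrees with the numerical finding of Münch and Raach that $\lambda=1$ at $\alpha=1.6$.

Finally, choosing weights that make Lemma 1 an equality shows that the two integral estimates lose nothing.

**Theorem 4.** *The approximation factors of Algorithms 1 and 2 are exactly $\rho$ and $\sigma$, respectively.*

*Proof.* For Algorithm 1, let $\tau=\rho$ and $A=\gamma$. For Algorithm 2, let $\tau=\sigma$ and $A=\int_0^\sigma\max\{\alpha,\frac1{1-t}\}\,dt$. Let $\alpha_j$ be the parameter of the $j$-th oracle call. In both cases $0<A<1$ and $\frac{\alpha_j\tau}{1-\tau}=1-A$ for $j\ge2$. In particular, $\tau<\frac12$. Fix any $\varepsilon>0$ small enough that $2\tau+\varepsilon\le1$ and $(1-A)(1+\varepsilon/\tau)\le1$.

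Take numbers $0=v_0<\dots<v_m=\tau$, to be specified below, and put $v_{m+1}=2\tau+\varepsilon$. The instance has capacity $1$, an item $o$ with $p_o=w_o=1$, and items $j=1,\dots,m+1$ with

$$p_j=v_j-v_{j-1},\qquad w_j=\frac{\alpha_jp_j}{1-v_{j-1}}.$$

The function $f(X)=\min\{1,\sum_{i\in X}p_i\}$ is normalized, monotone and submodular, and $\mathrm{Opt}=f(o)=1$.

For Algorithm 2 with $\alpha>1$, fix $v_1=\min\{\sigma,c\}$ and subdivide $[v_1,\tau]$ ever more finely, taking $m=1$ if $v_1=\tau$. In the other cases, subdivide all of $[0,\tau]$ ever more finely. Then the Riemann sum $w_1+\dots+w_m$ tends to $A$, while $w_{m+1}=(1-A)(1+\varepsilon/\tau)$. So for a sufficiently fine subdivision no item is deleted, and

$$w_1+\dots+w_m\le1<w_1+\dots+w_{m+1}.$$

Once items $1,\dots,j-1$ are packed, the relative marginal gain of $o$ is $1-v_{j-1}$. That of an item $k\ge j$ is $(1-v_{k-1})/\alpha_k\le1-v_{j-1}$. Hence item $j$ is an admissible $j$-th answer. With these answers the algorithm packs $1,\dots,m$, rejects $m+1$, and returns the value $\tau+\varepsilon$. Letting $\varepsilon\to0$ matches the bounds of Theorems 1 and 2. $\square$

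## 4. Conclusion.

Summing the greedy inequality along the value axis reduces the main theorem of Münch and Raach to the evaluation of one integral. Changing the integrand gives their second guarantee in closed form, and Riemann sums of the two integrals give matching instances.

Münch and Raach also ask about oracles whose accuracy improves from one iteration to the next. Lemma 1 applies with a separate parameter in each iteration, but we have not evaluated the resulting sum for general parameter sequences.

## References

Baliga, Kundan, Aiden Xie, and Aditya Byju (2026). "Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$." arXiv:2611.13575.

Chvátal, V. (1979). "A greedy heuristic for the set-covering problem." In: *Mathematics of Operations Research* 4.3, pp. 233–235.

Feldman, Moran and Alan Kuhnle (2025). "Bicriteria Submodular Maximization." arXiv:2507.10248.

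Feldman, Moran, Zeev Nutov, and Elad Shoham (2020). "Practical Budgeted Submodular Maximization." arXiv:2007.04937.

Goundan, Pranava R. and Andreas S. Schulz (2007). "Revisiting the Greedy Approach to Submodular Set Function Maximization." Working paper, Massachusetts Institute of Technology.

Klimm, Max and Martin Knaack (2022). "Maximizing a Submodular Function with Bounded Curvature under an Unknown Knapsack Constraint." arXiv:2209.09668.

Kulik, Ariel, Roy Schwartz, and Hadas Shachnai (2021). "A Refined Analysis of Submodular Greedy." arXiv:2102.12879.

Münch, Sabine and Stephen Raach (2025). "Greedy Algorithms with Imprecise Oracles for Submodular Knapsack Problems." Preprint, Optimization Online.

Nemhauser, G. L., L. A. Wolsey, and M. L. Fisher (1978). "An analysis of approximations for maximizing submodular set functions-I." In: *Mathematical Programming* 14, pp. 265–294.

Sviridenko, Maxim (2004). "A note on maximizing a submodular set function subject to a knapsack constraint." In: *Operations Research Letters* 32.1, pp. 41–43.

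Wolsey, Laurence A. (1982a). "Maximising Real-Valued Submodular Functions: Primal and Dual Heuristics for Location Problems." In: *Mathematics of Operations Research* 7.3, pp. 410–425.

Wolsey, Laurence A. (1982b). "An analysis of the greedy algorithm for the submodular set covering problem." In: *Combinatorica* 2.4, pp. 385–393.
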